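# THE EXACT VALUE OF BIASED OFFLINE DATA IN HIGH-DIMENSIONAL LINEAR BANDITS ON THE HYPERCUBE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an offline dataset is comparable in size to the online horizon, its whole benefit lies in the leading constant of the regret, which order-level bounds cannot see. We characterize this constant for linear bandits on the hypercube with Gaussian noise. Let the dimension $d$ and the ratio $T/d^2$ tend to infinity, and let the $N$ offline actions form a fixed, asymptotically isotropic design. If $N/T\to n$ and the Euclidean bias bound $V$ satisfies $V\sqrt T/d\to v$, the minimax regret is $(\Psi(n,v)+o(1))\,d\sqrt T$, where $\Psi$ is the value of a one-dimensional control problem. A policy that does not know $V$ attains this value. There is a universal constant $v_c\in(0,\infty)$ such that, for every $n>0$, the offline data lower the leading term if and only if $v<v_c$. We characterize $\Psi$ and $v_c$ variationally and give explicit bounds on $\Psi$, but do not obtain closed forms.

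## 1 INTRODUCTION

In a linear bandit, a learner repeatedly chooses a feature vector and observes a noisy linear reward. The worst-case regret after $T$ rounds in dimension $d$ is of order $d\sqrt T$, up to logarithms (Dani et al., 2008; Abbasi-Yadkori et al., 2011). A log of $N$ earlier interactions can reduce this cost, but the log may have been generated by a different parameter.

Zhou et al. (2026a,b) study this problem when a bound $V$ on the distance between the two parameters is known. Their discussion makes three qualitative points: unbiased data should help immediately, a larger dataset amplifies the effect of bias, and safe use of the data requires a bias bound. Order-level bounds can test these points only coarsely. When $N\asymp T$ and $V\asymp d/\sqrt T$, the minimax regret has order $d\sqrt T$ with or without the data. This leads to the following question:

*Exactly how much regret can biased offline data save, and at what bias do they stop saving any?*

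We answer it to first order in high dimension, for Gaussian noise and the hypercube action set used in the lower bound of Zhou et al. (2026a).

- **Algorithmic design.** We give an algorithm that takes no bias bound. It learns across coordinates how the offline parameter relates to the online one. Its regret is bounded in terms of the Bayes value of a scalar problem (Theorem 1).

- **Lower bound.** We prove a matching non-asymptotic Bayesian lower bound for every policy and every fixed offline design (Theorem 2). It shows that a typical coordinate is learned at a rate given by the *variance* of its action.

- **Exact regret.** For asymptotically isotropic designs with $d\to\infty$ and $T/d^2\to\infty$, the two bounds identify the leading term of the minimax regret. Not knowing $V$ costs nothing at this order (Theorem 3).

- **Sharp bias threshold.** In the same regime, offline data lower the leading term exactly when $\lim V\sqrt T/d<v_c$. The constant $v_c$ is the same for every positive limit of $N/T$, including infinity (Theorem 4).

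Section 2 defines the model and the scalar problem. Section 3 gives the algorithm, Section 4 the results, and Section 5 the proof ideas. Related work and complete proofs are in the Appendix.

## 2 PROBLEM SETUP

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\Phi$ for the standard normal distribution function. The letter $C$ denotes absolute constants. The set $\mathcal P$ consists of the laws on $\mathbb R^2$ with finite second moments, and $\mathsf W_2$ is the quadratic Wasserstein distance.

**Online model and offline data.** The action set is $\mathcal A=\{\pm1/\sqrt d\}^d$. The learner first receives a dataset $D_0=\{(b_s,y_s)\}_{s\le N}$ with fixed actions $b_s\in\mathcal A$, and then plays $a_1,\dots,a_T\in\mathcal A$. The rewards are
$$y_s=\langle b_s,\theta^{\rm off}\rangle+\eta_s',\qquad x_t=\langle a_t,\theta_*\rangle+\eta_t,$$
with independent $\mathcal N(0,1)$ noise. An instance is a pair $I=(\theta^{\rm off},\theta_*)$.

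The Gram matrix $V_0=\sum_sb_sb_s^\top$ has trace $N$. We call a sequence of problems *isotropic at level* $n\in[0,\infty]$ if both $N/T$ and $d\lambda_{\min}(V_0)/T$ tend to $n$. For example, uniformly sampled actions have $\lambda_{\min}(V_0)=(1-o(1))N/d$ with high probability when $N/d\to\infty$.

**Regret.** Let $\mathrm{Reg}(T)=\sum_t(\max_{a\in\mathcal A}\langle a,\theta_*\rangle-\langle a_t,\theta_*\rangle)$. Rescale by
$$A_t=\sqrt d\,a_t,\qquad \vartheta=\sqrt{T/d}\;\theta_*,\qquad \zeta=\sqrt{T/d}\;\theta^{\rm off}.$$
Then $x_t=\langle A_t,\vartheta\rangle/\sqrt T+\eta_t$, and the normalized regret is
$$\bar R:=\frac{\mathbb E[\mathrm{Reg}(T)]}{d\sqrt T}=\frac1d\sum_{i=1}^d\mathbb E\Big[\frac1T\sum_{t=1}^T\big(|\vartheta_i|-A_{t,i}\vartheta_i\big)\Big].\tag{1}$$

**Bias and boundedness.** Let $G_I=d^{-1}\sum_i\delta_{(\zeta_i,\vartheta_i)}$ be the empirical law of the coordinate pairs. For $G\in\mathcal P$, put $v(G)=(\mathbb E_G(\vartheta-\zeta)^2)^{1/2}$. Thus $v(G_I)=\|\theta_*-\theta^{\rm off}\|\sqrt T/d$. For a fixed $S>0$, the normalized minimax regret is
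$$\bar R^*(V)=\inf_{\text{policies}}\ \sup\big\{\bar R:\ \|\theta_*\|\le S,\ \|\theta^{\rm off}\|\le S,\ \|\theta_*-\theta^{\rm off}\|\le V\big\}.$$

**The scalar problem.** Here $\zeta$ and $\vartheta$ are unknown real numbers. A controller first sees $z\sim\mathcal N(\zeta,1/n)$. It sees nothing if $n=0$, and sees $\zeta$ if $n=\infty$. Let $X(\tau)=\vartheta\tau+W(\tau)$, where $W$ is an independent Brownian motion.

A *scalar policy* $p$ divides the time interval $[0,1]$ into some number $k$ of equal stages. In stage $j$ it chooses $u_j\in[-1,1]$, possibly at random. It may use $z$ and the path of $X$ up to its *clock*
$$\frac1k\sum_{l<j}(1-u_l^2).$$
Its risk is
$$r_n(p;\zeta,\vartheta)=\mathbb E\Big[\frac1k\sum_{j=1}^k\big(|\vartheta|-u_j\vartheta\big)\Big]\in[0,2|\vartheta|].$$
Subdividing stages changes nothing, so $k$ can be replaced by any multiple. A policy that ignores $z$ is called *online*, and we write its risk as $r(p;\vartheta)$. Define
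$$\rho_n(G)=\inf_p\mathbb E_G\,r_n(p;\zeta,\vartheta),\qquad \Psi(n,v)=\sup_{G\in\mathcal P:\,v(G)\le v}\rho_n(G),\qquad \kappa=\sup_{G\in\mathcal P}\rho_0(G).$$
Always $\Psi\le\kappa$. Taking $\zeta=\vartheta$ gives $\Psi(0,v)=\kappa$, and taking $\zeta=0$ gives $\Psi(n,\infty)=\kappa$.

## 3 THE SCREEN–AUDIT–PLAY ALGORITHM

The algorithm runs $d$ scalar policies at once. The first lemma makes this possible.

**Lemma 1.** *Let $m$ be a power of two and $\mathcal U_m=m^{-1}\mathbb Z\cap[-1,1]$. There is an integer $L\le4m^2d$ with the following property. For each $u\in\mathcal U_m^d$, some list of $L$ sign vectors has average $u$, and playing it yields independent statistics*
$$Y_i\sim\mathcal N(w_i\vartheta_i,w_i),\qquad w_i=(1-u_i^2)L/T.$$

We call this list a *cycle*. Its duration is $h=L/T$. Each $Y_i$ is an increment of a Brownian motion $X_i$ with drift $\vartheta_i$. The learner can fill in the path by Brownian bridges, whose law does not involve $\vartheta_i$.

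Fix $\varepsilon\in(0,1/2]$, and set $B=\varepsilon^{-3}$ and $\alpha=B^{-7/5}$. The second lemma supplies finitely many candidate policies and a way to estimate their risks.

**Lemma 2.** *There is a finite set $\mathcal Q$ of online scalar policies, depending only on $\varepsilon$, with a common number $k$ of stages and controls in a common grid $\mathcal U_m$, such that:*

*(a) For every online policy $p$, some $q\in\mathcal Q$ satisfies $r(q;\cdot)\le r(p;\cdot)+\varepsilon$ on $[-B,B]$.*

*(b) For each $q\in\mathcal Q$ there is a bounded function $\phi_q$ whose mean $f_q(\vartheta)$ under $\mathcal N(\vartheta,1/\alpha)$ satisfies $|f_q-r(q;\cdot)|\le\varepsilon$ on $[-B,B]$ and $|f_q|\le3B$ on $\mathbb R$.*

For $0<n<\infty$, cut $\mathbb R$ into intervals of length $\varepsilon/(B\sqrt n)$. Let $Z=2B(B+n^{-1/2})/\varepsilon$, and merge all intervals that miss $[-Z,Z]$ into one overflow set. The resulting finitely many sets are the *bins*. For $n=0$, all coordinates share one bin and line 1 below is skipped.

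---

**Algorithm 1** Screen–Audit–Play

**Require:** accuracy $\varepsilon$; level $n<\infty$ with $\lambda_{\min}(V_0)\ge nT/d$; offline data $D_0$

1. Estimate $\zeta$ by least squares. Add independent noise so that each coordinate $z_i$ has law $\mathcal N(\zeta_i,1/n)$.
2. **Screen.** Play $\lceil\alpha/h\rceil$ cycles with $u_i=0$ on unfrozen coordinates. If a cycle ends at time $\tau$ with $|X_i(\tau)|\ge\tau^{1/3}$ for an unfrozen $i$, freeze $u_i=\operatorname{sign}X_i(\tau)$ permanently. The remaining coordinates *survive*.
3. **Audit.** Play $\lceil\alpha/h\rceil$ more cycles with $u_i=0$ on survivors. From these cycles form independent $\hat\vartheta_i\sim\mathcal N(\vartheta_i,1/\alpha)$.
4. For each bin $b$, let $\mathcal S_b$ be the survivors with $z_i\in b$. Choose $\hat q_b\in\arg\min_{q\in\mathcal Q}\sum_{i\in\mathcal S_b}\phi_q(\hat\vartheta_i)$.
5. **Play.** Run $\hat q_b$ on each $i\in\mathcal S_b$ with fresh observations. Use $\lceil1/(kh)\rceil$ cycles per stage, discarding surplus observations. Stop at round $T$.

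---

**Why no bias bound is needed.** The offline estimate is used only to group coordinates. The audit then measures which policy works best for each group. It is too short to reveal much about one coordinate, but averaging over many coordinates estimates the total risks accurately.

## 4 REGRET ANALYSIS

**Theorem 1 (upper bound).** *For each $n\in[0,\infty)$ and $\varepsilon\in(0,1/2]$ there is $K=K(n,\varepsilon)$ with the following property. If $d\ge K$, $T\ge Kd$ and $\lambda_{\min}(V_0)\ge nT/d$, then on every instance Algorithm 1 satisfies*
$$\bar R\le\min\big\{\rho_0(G_I),\ \rho_n(G_I)+\varepsilon\,v(G_I)\big\}+C\varepsilon+K\|\theta_*\|/\sqrt T .$$

**Theorem 2 (lower bound).** *Let $T\ge d$, let the offline actions be arbitrary, and let $G\in\mathcal P$ with $s^2=\mathbb E_G\vartheta^2$. Draw the pairs $(\zeta_i,\vartheta_i)$ independently from $G$, and add independent $\mathcal N(0,d^{-1/3})$ noise to each online coordinate. Under this prior, every policy satisfies*
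$$\mathbb E\bar R\ge\rho_{N/T}(G)-(2+8s)\,d^{-1/6}.$$

**Intuition of the lower bound.** The usual hypercube argument reveals all coordinates but one. The remaining coordinate is then learned at rate $A_{t,i}^2=1$, even if its action never changes, so exploration appears free. In fact, repeating an action reveals only one linear combination of $d$ unknowns. Theorem 2 shows that the correct rate is $1-u^2$, where $u$ is the local average of the action.

**Theorem 3 (exact regret).** *Let $d\to\infty$ and $T/d\to\infty$, with designs isotropic at level $n\in[0,\infty]$. There is a sequence of policies $\pi^\circ$, using neither $V$ nor $S$, such that:*

*(a) Let $n<\infty$ and $G\in\mathcal P$. Whenever $\mathsf W_2(G_I,G)\to0$, the policies $\pi^\circ$ have $\limsup\bar R\le\rho_n(G)$. Every sequence of policies has $\liminf\bar R\ge\rho_n(G)$ along some sequence of instances with $\mathsf W_2(G_I,G)\to0$.*

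*(b) If also $T/d^2\to\infty$ and $V\sqrt T/d\to v\in[0,\infty]$, then*
$$\bar R^*(V)\longrightarrow\Psi(n,v),$$
*and the worst-case normalized regret of $\pi^\circ$ over the same class has the same limit.*

**Intuition of the regret.** By part (a), the value of a log depends on how informative the offline coordinates are about the online ones. For example, $\rho_n(G)$ is unchanged when $\zeta$ is replaced by $-\zeta$ or $\zeta+c$, although the bias may grow greatly. The size of the bias enters in part (b), where the worst joint law is taken.

**Theorem 4 (sharp threshold).** *The supremum defining $\kappa$ is attained, and*
$$v_c=\min\big\{(\mathbb E_G\vartheta^2)^{1/2}:\ G\in\mathcal P,\ \rho_0(G)=\kappa\big\}$$
*exists and lies in $[\kappa,\infty)$. For every $n\in(0,\infty]$,*
$$\Psi(n,v)<\kappa\quad\Longleftrightarrow\quad v<v_c .$$

Below the threshold, $T/100$ offline samples already lower the leading term. At or above it, even $N/T\to\infty$ does not. The next result gives the size of $\Psi$.

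**Proposition 1.** *Let $w=\min\{1,\sqrt{v^2+1/n}\}$ and $c_0=2\max_{x>0}x\Phi(-x)\approx0.34$. Then*
$$0.51<\kappa\le1,\qquad w/5\le\Psi(n,v)\le w .$$
*For $n,v\in(0,\infty)$,*
$$2v\Phi(-v)\le\Psi(\infty,v)\le v,\qquad \frac{c_0}{\sqrt{n+1}}\le\Psi(n,0)\le\frac{c_0}{\sqrt n}.$$

**Results in the purely online setting.** With $N=0$, Theorem 3(b) identifies the minimax regret of the ordinary hypercube bandit as $(\kappa+o(1))d\sqrt T$. The standard lower bound has constant $e^{-2}/8\approx0.017$ (Lattimore & Szepesvári, 2020, Theorem 24.1).

**Comparison with Zhou et al. (2026a,b).** For $V_0=(N/d)I$, their upper bound becomes
$$\bar R=\tilde O\Big(\min\Big\{1,\frac{1+v\sqrt n}{\sqrt{1+n/d}}\Big\}\Big).$$
It shows no asymptotic gain at fixed $n$. Our results confirm that unbiased data help for every $n>0$, and show that $N=o(T)$ leaves the leading term unchanged. The tolerable bias does not shrink as the dataset grows.

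At $V=0$, Theorem 2 of Zhou et al. (2026a) would give $\bar R^*\ge e^{-1/2}/4-o(1)$ for every fixed $n$. This contradicts Theorem 3 and Proposition 1 for $n\ge6$, so it cannot hold as stated. The revised paper states a different lower bound.

**Comparison with other hybrid bounds.** The order $\min\{d\sqrt T,\ VT+dT/\sqrt N\}$ is already achieved, up to logarithms, by Zhang et al. (2025). Vijayan et al. (2025) and Chandak et al. (2026) treat unbiased data with uneven coverage, and Han et al. (2026) treat directional bias bounds. These works cover more general geometries than ours, but do not identify leading constants.

**Comparison with impossibility results.** Cheung & Lyu (2024) and Zhou et al. (2026b) show that a bias bound is needed in multi-armed instances. Theorem 3 is consistent with this, since it concerns the hypercube and allows an $o(d\sqrt T)$ cost of adaptation. Cutkosky et al. (2022) obtain a related order-level result for untrusted hints on the unit ball.

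## 5 PROOF SKETCH OF THEOREMS

### 5.1 PROOF SKETCH OF THEOREM 1

Step 1: Screening. Large coordinates are frozen at small cost, leaving a bounded range of parameters.

Step 2: Selection. Risk functions are equicontinuous on that range, so finitely many policies suffice. The audit competes with the best assignment of policies to bins, which nearly attains $\rho_n(G_I)$.

### 5.2 PROOF SKETCH OF THEOREM 2

Step 1: Masking. We reveal the other unperturbed coordinates but keep the Gaussian perturbation hidden. Integrating it out caps the information in every direction.

Step 2: Removing the means. Divide time into $k$ blocks. The block averages of the actions span at most $k$ directions, so they contribute little information to a typical coordinate.

Step 3: Simulation. A scalar policy simulates the entire bandit, replays the block averages of its own coordinate, and pays for the small information deficit.

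### 5.3 PROOF SKETCH OF THEOREM 4

Step 1: Large bias. A least favorable online prior exists and has finite second moment. For $v\ge v_c$, the adversary pairs it with $\theta^{\rm off}=0$.

Step 2: Small bias. For $v<v_c$, such a prior must be correlated with the offline parameter. Tilting the initial control by $\beta$ then gains order $\beta$ in reward and loses only order $\beta^2$ in information.

## 6 CONCLUSION

On the high-dimensional hypercube with Gaussian noise and isotropic offline data, one scalar control problem determines the leading term of the optimal regret. This term is attainable without a bias bound, and the data reduce it exactly below a universal bias threshold.

**Future work.**

- **Explicit values.** We have no closed form for $\kappa$ or $v_c$.
- **Rates of adaptation.** The constant $K(n,\varepsilon)$ comes from compactness, so the $o(1)$ in the upper bound is not quantified.
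- **Other geometries.** Matching constants for anisotropic designs and other action sets remain open here.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.

K. Adusumilli. Risk and optimal policies in bandit experiments. *Econometrica*, 2025.

K. Adusumilli, J. Gu, J. Tao. Empirical Bayes for compound adaptive experiments. arXiv:2609.17158, 2026.

K. Chandak, V. Tkachuk, X. Tan, C. Szepesvári. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990, 2026.

W. C. Cheung, L. Lyu. Leveraging (biased) information: multi-armed bandits with offline data. *ICML*, 2024.

A. Cutkosky, C. Dann, A. Das, Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. *ALT*, 2022.

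V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

D. Donoho, I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, 1994.

Z. Han, R. Lin, Z. Ding, J. Zhang. Direction-aware offline-to-online learning in linear contextual bandits. arXiv:2604.24016, 2026.

P. Kloeden, E. Platen. *Numerical Solution of Stochastic Differential Equations*. Springer, 1992.

A. Krishnamurthy, Z. S. Wu, V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.

X. Kuang, S. Wager. Weak signal asymptotics for sequentially randomized experiments. *Management Science*, 2024.

T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Y. Liu, V. Y. F. Tan, Y. Xu. Sampling allocation of LinUCB: optimal design limits in the small-gap regime. arXiv:2610.06213, 2026.

M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 1980.

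C. R. Rao. Factorial experiments derivable from combinatorial arrangements of arrays. *JRSS Supplement*, 1947.

H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*, 1951.

P. Singhvi, Y. Zou, A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.

S. Vijayan, A. Suggala, K. Shanmugam, S. Pal. Regret minimization in linear bandits with offline data via extended D-optimal exploration. arXiv:2508.08420, 2025.

Y. Zhang, R. Zhu, Q. Xie. Contextual online pricing with (biased) offline data. arXiv:2507.02762, 2025.

K. Zhou et al. Regret analysis of hybrid linear bandits with biased offline data. Manuscript, 2026a.

K. Zhou, Z. Wu, B. Li, W. Chen, F. Kong. Hybrid linear bandits with biased offline data. arXiv:2612.40103, 2026b.

# A RELATED WORK

**Exact bandit asymptotics.** Diffusion limits describe bandits with a fixed number of arms (Kuang & Wager, 2024; Adusumilli, 2025). Liu et al. (2026) compute the leading regret of LinUCB in fixed dimension with small gaps. Singhvi et al. (2026) obtain exact high-dimensional Bayes regret with Gaussian candidate arms, where greedy selection is asymptotically optimal. Our action set is fixed, and exploration has a first-order cost. We know of no earlier characterization of its high-dimensional minimax constant, with or without offline data.

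**Compound decisions.** Competing with the Bayes rule for the empirical law of the parameters is due to Robbins (1951). Reducing a high-dimensional minimax problem to a scalar Bayes problem with a moment constraint follows Pinsker (1980) and Donoho & Johnstone (1994). Adusumilli et al. (2026) study empirical Bayes methods for collections of adaptive experiments. Here all coordinates share one reward, so their separation must be proved.

**Borrowed tools.** Lemma 1 uses a classical orthogonal array (Rao, 1947). Centering actions to cancel a common reward appears in semiparametric bandits (Krishnamurthy et al., 2018). Screening resembles selective explore-then-commit (Lattimore & Szepesvári, 2020, Chapter 23). The square-root potential in Section B.4 comes from online linear optimization (Abernethy et al., 2008).

# B IMPORTANT LEMMAS

The controls of a scalar policy are bounded by one and depend only on $z$, on $X|_{[0,1]}$ and on internal randomness. Pinsker's inequality therefore gives, for $n<\infty$,
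$$|r_n(p;\zeta,\vartheta)-r_n(p;\zeta',\vartheta')|\le(2+|\vartheta|)\,|\vartheta-\vartheta'|+\sqrt n\,|\vartheta|\,|\zeta-\zeta'|.\tag{2}$$

## B.1 PROOF OF LEMMA 1

Let $\mathbb F$ be the field with $2m$ elements and $\ell$ the least integer with $(2m)^\ell\ge d$. Choose distinct $c_1,\dots,c_d\in\mathbb F^\ell$. Index $L=(2m)^{\ell+1}\le4m^2d$ rounds by $(\beta,\gamma)\in\mathbb F^\ell\times\mathbb F$. Set $A_{t,i}=1$ exactly when $\langle\beta,c_i\rangle+\gamma$ lies in a fixed subset of size $m(1+u_i)$.

For uniform $(\beta,\gamma)$, these field elements are uniform and pairwise independent. Hence the vectors $(A_{t,i}-u_i)_t$ are orthogonal to each other and to the constant vector, with squared norms $L(1-u_i^2)$. Take $Y_i=T^{-1/2}\sum_t(A_{t,i}-u_i)x_t$. ∎

## B.2 PROOF OF LEMMA 2

By (2), online risk functions are uniformly bounded and uniformly Lipschitz on $[-B,B]$. Finitely many of them therefore form an $\varepsilon/2$-net in the supremum norm.

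Round the controls of these policies toward zero onto $\mathcal U_m$, with $m\ge2B/\varepsilon$. Rounding only advances the clock, so the original controls can still be computed. It adds at most $\varepsilon/2$ to the risk on $[-B,B]$. Passing to a common multiple of the numbers of stages proves (a).

For (b), extend $r(q;\cdot)|_{[-B,B]}$ to a continuous periodic function with values in $[0,2B]$. Approximate it within $\varepsilon$ by a real trigonometric polynomial $f_q(\vartheta)=\sum_\omega c_\omega e^{\mathrm i\omega\vartheta}$. Set $\phi_q(y)=\sum_\omega c_\omega e^{\omega^2/(2\alpha)}e^{\mathrm i\omega y}$. ∎

## B.3 SCREENING AND TRUNCATION

Let $B\ge8$, $\alpha=B^{-7/5}$, $0<h\le\alpha$ and $\bar\alpha=h\lceil\alpha/h\rceil\le2\alpha$. Apply the screening rule to $X$ at times $h,2h,\dots,\bar\alpha$. Let $\hat\tau$ be the freezing time, or $\bar\alpha$ on survival.

**Lemma 3.** *For every $\vartheta$:*

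*(a) $|\vartheta|\,\mathbb E\hat\tau\le|\vartheta|h+CB^{-1/3}$.*

*(b) $|\vartheta|\Pr(\text{the wrong sign is frozen})\le C\alpha^2$.*

*(c) If $|\vartheta|>B$, then $|\vartheta|\Pr(\text{survival})\le C/B$.*

*Proof.* The variable $\Xi=\sup_{0<\tau\le1}|W(\tau)|\tau^{-5/12}$ has all moments finite, by Hölder continuity and Fernique's theorem. At a checkpoint $\tau$ passed without freezing,
$$|\vartheta|\tau\le(1+\Xi)\tau^{1/3}.$$
Taking $\tau=\hat\tau-h$ proves (a).

On survival, the same inequality gives $|\vartheta|\le(1+\Xi)B^{14/15}$. If also $|\vartheta|>B$, then $|\vartheta|\le|\vartheta|^{30}B^{-29}\le(1+\Xi)^{30}/B$. This proves (c).

Freezing the wrong sign at $\tau$ requires $\Xi\tau^{5/12}\ge\tau^{1/3}+|\vartheta|\tau$. Hence $1\le\tau\Xi^{12}\le2\alpha\Xi^{12}$ and $|\vartheta|\le\Xi\tau^{-7/12}\le\Xi^8$. On this event $|\vartheta|\le4\alpha^2\Xi^{32}$, which proves (b). ∎

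Given a scalar policy $p$, subdivide its stages to length $h\le\alpha$ and define $p^B$ as follows. It screens with $u=0$ and plays any frozen sign to the end. On survival, it follows $p$ from time $\bar\alpha$, using the same path $X$. This is possible because its clock is at least that of $p$. By Lemma 3,
$$r_n(p^B;\zeta,\vartheta)\le r_n(p;\zeta,\vartheta)\,\mathbf 1\{|\vartheta|\le B\}+|\vartheta|h+CB^{-1/3}.\tag{3}$$
Let $G^B$ be obtained from $G$ by moving all pairs with $|\vartheta|>B$ to $(0,0)$. Integrating (3) and letting $h\to0$ gives
$$\rho_n(G)\le\rho_n(G^B)+CB^{-1/3},\qquad\text{while}\quad v(G^B)\le v(G).\tag{4}$$

## B.4 PROOF OF PROPOSITION 1

**Lower bounds.** Let $G$ be uniform on the two points $\pm((\Delta-v)_+,\Delta)$. The clock at time $t$ is at most $t$. The optimal error probability in Gaussian testing therefore gives
$$\Psi(n,v)\ge2\Delta\int_0^1\Phi\Big(-\sqrt{n(\Delta-v)_+^2+t\Delta^2}\Big)\,dt,$$
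with the convention $\infty\cdot0=0$.

For $n=0$ and $\Delta=1$, the right side is $1-\sqrt{2/(\pi e)}>0.51$. For $\Delta=w/2$, it is at least $w\Phi(-1/\sqrt2)\ge w/5$. The remaining lower bounds follow by replacing $t$ with $1$ and either taking $\Delta=v$ or optimizing $\Delta$ at $v=0$.

**Upper bounds from the offline observation.** If $\zeta=\vartheta$, the constant control $\operatorname{sign}z$ has risk $2|\vartheta|\Phi(-\sqrt n|\vartheta|)\le c_0/\sqrt n$. It has risk zero when $n=\infty$.

In general, suppose $\omega=\sqrt{v^2+1/n}\in(0,\infty)$, and let $u$ be $z/\omega$ clipped to $[-1,1]$. Then $(1-u)z\le(1-u)u\omega$, so
$$(1-u)\vartheta\le(1-u)u\omega+\frac{\omega(1-u)^2}2+\frac{(\vartheta-z)^2}{2\omega}\le\frac\omega2+\frac{(\vartheta-z)^2}{2\omega}.$$
By symmetry the same bound holds for $(-1-u)\vartheta$. Taking expectations gives $\Psi(n,v)\le\omega$.

**The bound $\kappa\le1$.** Fix $\delta>0$, and consider
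$$Q_t=\sqrt{\Gamma_t^2+1+\delta-t},\qquad u_t=\frac{\Gamma_t}{Q_t},\qquad d\Gamma_t=\vartheta\,dt+\frac{dW_t}{\sqrt{1-u_t^2}},\qquad\Gamma_0=0.$$
In Itô's formula for $Q_t$, the time derivative $-1/(2Q_t)$ cancels the second-order term. Thus $dQ_t=u_t\,d\Gamma_t$, and
$$\vartheta\,\mathbb E\int_0^1u_t\,dt=\mathbb EQ_1-\sqrt{1+\delta}\ge|\mathbb E\Gamma_1|-\sqrt{1+\delta}=|\vartheta|-\sqrt{1+\delta}.$$

The Euler scheme with step $1/k$ is an online scalar policy: after each stage, it adds to $\Gamma$ the new increment of $X$ divided by $1-u^2$. The diffusion coefficient $\sqrt{1+\Gamma^2/(1+\delta-t)}$ is Lipschitz in $\Gamma$, and both it and its time derivative grow at most linearly. Under these conditions the scheme converges in $L^2$, uniformly in time (Kloeden & Platen, 1992, Theorem 10.2.2). Its risk therefore has a limit at most $\sqrt{1+\delta}$ for each $\vartheta$. Dominated convergence gives $\rho_0(G)\le\sqrt{1+\delta}$. Let $\delta\to0$. ∎

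## B.5 CONTINUITY

Mixing with the point $(0,0)$ gives, for $0\le t\le1$,
$$\rho_n\big(tG+(1-t)\delta_{(0,0)}\big)=t\rho_n(G),\qquad v\big(tG+(1-t)\delta_{(0,0)}\big)=\sqrt t\,v(G).\tag{5}$$

**Lemma 4.** *(a) The value $\rho_n(G)$ is nonincreasing in $n\in[0,\infty]$ and continuous in $n\in[0,\infty)$. For finite $n$ it is $\mathsf W_2$-continuous in $G$.*

*(b) For finite $n$, the function $\Psi(n,\cdot)$ is continuous on $[0,\infty)$.*

*(c) For finite $v$ and $n\in(0,\infty]$, we have $\Psi(n',v)\to\Psi(n,v)$ as $n'\uparrow n$.*

*Proof.* (a) Adding noise to $z$ proves monotonicity. Continuity in $G$ follows from (2) and Cauchy–Schwarz. For positive finite $n,n'$,
$$|\rho_n(G)-\rho_{n'}(G)|\le2\,\mathbb E_G|\vartheta|\cdot\mathrm{TV}\big(\mathcal N(0,1/n),\mathcal N(0,1/n')\big).\tag{6}$$
Continuity at zero follows from (2) with $\zeta'=0$, which gives $\rho_n(G)\ge\rho_0(G)-\sqrt n\,\mathbb E_G|\vartheta\zeta|$.

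(b) Let $v<v'$ and $v(G)\le v'$. Truncate $G$, then move $\zeta$ toward $\vartheta$ so that their difference is multiplied by $v/v'$. By (2) and (4),
$$\Psi(n,v')\le\Psi(n,v)+B\sqrt n\,(v'-v)+CB^{-1/3}\qquad\text{for all }B\ge8.$$

(c) For finite $n$, combine (4) and (6). For $n=\infty$, regard $z$ itself as the offline parameter. This gives $\Psi(n',v)\le\Psi(\infty,\omega)$ with $\omega^2=v^2+1/n'$. If $v>0$, the right side is at most $(\omega/v)^2\Psi(\infty,v)$ by (5). If $v=0$, it is at most $\omega$ by Proposition 1. Monotonicity gives the reverse inequality. ∎

# C PROOF OF THEOREM 1

Take $K$ large enough that $T\ge Kd$ implies $h\le\min\{\alpha,\varepsilon/(kB)\}$. Every summand in (1) is nonnegative, so we may bound the regret of the full schedule without stopping at round $T$. Its duration is at most $2\bar\alpha+1+kh\le2$.

**Step 1: Screening and auditing.** While unfrozen in these two phases, coordinate $i$ loses at most $2|\vartheta_i|\hat\tau_i$. A wrongly frozen sign costs at most $4|\vartheta_i|$. By Lemma 3, these losses contribute to $\bar R$ at most
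$$C\varepsilon+\frac{2h\|\vartheta\|_1}d\le C\varepsilon+\frac{8m^2\|\theta_*\|}{\sqrt T}.$$

**Step 2: Selection.** Condition on $z$ and on the screening phase. The $\hat\vartheta_i$ are then independent. Let $J$ be the number of bins. Comparing $\hat q_b$ with any fixed assignment $(q_b)$, and bounding each centered sum by its standard deviation, gives
$$\mathbb E\sum_b\sum_{i\in\mathcal S_b}f_{\hat q_b}(\vartheta_i)\le\sum_b\sum_{i\in\mathcal S_b}f_{q_b}(\vartheta_i)+2J|\mathcal Q|\max_q\|\phi_q\|_\infty\sqrt d .$$
For large $K$, the last term is at most $\varepsilon d$.

Given the first two phases, a survivor in bin $b$ has expected loss at most $(1+kh)\,r(\hat q_b;\vartheta_i)$ in the last phase. If $|\vartheta_i|\le B$, this is at most $f_{\hat q_b}(\vartheta_i)+3\varepsilon$. If $|\vartheta_i|>B$, both this loss and every $|f_q(\vartheta_i)|$ are at most $4|\vartheta_i|$. By Lemma 3(c), each such coordinate contributes at most $C/B$ in absolute expectation to each sum.

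Now use Lemma 2(b), and drop the survival indicators since risks are nonnegative. Writing $b(z)$ for the bin of $z$, we obtain for every fixed assignment
$$\bar R\le\frac1d\sum_{i:\,|\vartheta_i|\le B}\mathbb E\,r(q_{b(z_i)};\vartheta_i)+C\varepsilon+\frac{K\|\theta_*\|}{\sqrt T}.\tag{7}$$

**Step 3: Comparison with scalar policies.** Constant assignments and Lemma 2(a) give the bound with $\rho_0(G_I)$.

Let $n>0$ and let $p$ be any scalar policy. For a bounded bin $b$, consider the online policy that draws $z'$ uniformly from $b$ and runs $p$ with input $z'$. Let $q_b$ approximate it as in Lemma 2(a). Choose $q_b$ arbitrarily on the overflow bin.

Averaging a density $g$ over intervals of length $\Delta$ changes it by at most $\Delta\|g'\|_1$ in $L^1$. The density of $z_i$ has $\|g'\|_1\le\sqrt n$. So for $|\vartheta_i|\le B$, resampling changes the risk by at most $2B\Delta\sqrt n=2\varepsilon$. By Markov's inequality, the overflow bin costs at most
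$$2B\Pr(|z_i|>Z)\le\frac{2B\,(B+n^{-1/2}+|\zeta_i-\vartheta_i|)}Z\le\varepsilon+\varepsilon|\zeta_i-\vartheta_i|.$$
The first term of (7) is thus at most $\mathbb E_{G_I}r_n(p;\zeta,\vartheta)+\varepsilon v(G_I)+C\varepsilon$. Take the infimum over $p$. ∎

# D PROOF OF THEOREM 2

The main step converts a bandit policy into $d$ scalar policies. Write $\vartheta_{-i}$ for the coordinates other than $i$.

**Lemma 5 (decoupling).** *Fix a bandit policy that uses no offline data and an integer $1\le k\le T$. Let $\xi\sim\mathcal N(\mu,\Lambda^{-1})$ with $\Lambda\succ0$. For every $\vartheta\in\mathbb R^d$ there are online scalar policies $p_1,\dots,p_d$, with $p_i$ depending on $\vartheta$ only through $\vartheta_{-i}$, such that*
$$\frac1d\sum_ir(p_i;\vartheta_i)\le\mathbb E\bar R(\vartheta+\xi)+\frac{2\,\mathbb E\|\xi\|_1}d+\frac{\|\vartheta\|}{\sqrt d}\Big(\frac2k+\frac{2k}T+k\sqrt{\frac{\|\Lambda\|}d}\Big).$$
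*Here $\bar R(\vartheta+\xi)$ is the normalized regret at the rescaled online parameter $\vartheta+\xi$.*

*Proof.* **Step 1: Integrating out the perturbation.** Put
$$\psi_t=A_t/\sqrt T,\qquad H_t=\sum_{l\le t}\psi_l\psi_l^\top,\qquad P_t=(\Lambda+H_t)^{-1}.$$
By Gaussian conjugacy, given the past and $A_t$, the reward $x_t$ is Gaussian with mean and variance
$$\psi_t^\top P_{t-1}\Big(\Lambda(\vartheta+\mu)+\sum_{l<t}\psi_lx_l\Big),\qquad \nu_t=1+\psi_t^\top P_{t-1}\psi_t .$$
Write the mean as $g_{t,i}\vartheta_i+o_{t,i}$, where $g_t=\Lambda P_{t-1}\psi_t$. The offset $o_{t,i}$ is determined by the past, $A_t$ and $\vartheta_{-i}$.

The Sherman–Morrison formula gives $g_tg_t^\top/\nu_t=\Lambda(P_{t-1}-P_t)\Lambda$. The information about $\vartheta_i$ therefore telescopes:
$$\tau_i(t):=\sum_{l\le t}\frac{g_{l,i}^2}{\nu_l}=F(H_t)_{ii},$$
where
$$F(H)=\Lambda-\Lambda(\Lambda+H)^{-1}\Lambda=H-H(\Lambda+H)^{-1}H .$$
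For $H\succeq0$, these formulas show that $0\preceq F(H)\preceq\Lambda$ and $F(H)\preceq H$.

**Step 2: Removing block averages.** Form $k$ consecutive blocks of $\lfloor T/k\rfloor$ rounds, ignoring any remainder. Let $U_j$ be the average of $A_t$ in block $j$, let $t_j$ be its last round, and put $\ell=\lfloor T/k\rfloor/T\le1/k$. Then
$$H_{t_j}=H_j'+\ell\sum_{l\le j}U_lU_l^\top,$$
where the centered Gram matrix $H_j'\succeq0$ has diagonal entries $\ell\sum_{l\le j}(1-U_{l,i}^2)$.

Consider
$$E_j=F(H_{t_j})-F(H_j')=\Lambda\big[(\Lambda+H_j')^{-1}-(\Lambda+H_{t_j})^{-1}\big]\Lambda .$$
It has rank at most $j$ and satisfies $0\preceq E_j\preceq\Lambda$. Set $e_i=\sum_{j\le k}(E_j)_{ii}$. On every trajectory, and for every $t$ in block $j$,
$$\tau_i(t)\le\frac1k\sum_{l<j}(1-U_{l,i}^2)+\frac1k+e_i,\qquad\quad\sum_ie_i\le k^2\|\Lambda\|.\tag{8}$$

**Step 3: Simulation.** Fix $i$, and let $X$ have drift $\vartheta_i$. Run the bandit policy on the simulated rewards
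$$x_t=o_{t,i}+\frac{\nu_t}{g_{t,i}}\big[X(\tau_i(t))-X(\tau_i(t-1))\big].$$
If $g_{t,i}=0$, draw $x_t\sim\mathcal N(o_{t,i},\nu_t)$ directly. The endpoint $\tau_i(t)$ is fixed before its increment is read. By the strong Markov property, $x_t$ has the conditional law of Step 1. Hence, for every $i$, the simulated transcript has the law of the real transcript.

The policy $p_i$ carries out this simulation on the following schedule.

- Before generating $x_t$, it plays *extra* stages with $u=0$ until its clock reaches $\tau_i(t)$.
- After completing block $j$, it plays one *regular* stage with $u=U_{j,i}$.

Every stage has length $1/k$, and $p_i$ consists of the first $k$ stages of this schedule. It never reads $X$ beyond its clock, so it is a scalar policy.

By (8), an extra stage is started only if the earlier extra stages have total length below $1/k+e_i$. The extra stages in $p_i$ therefore have total length at most $\min\{1,2/k+e_i\}\le2/k+\sqrt{e_i}$. Since losses are nonnegative,
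$$r(p_i;\vartheta_i)\le\mathbb E\Big[\frac1k\sum_{j\le k}\big(|\vartheta_i|-U_{j,i}\vartheta_i\big)+|\vartheta_i|\Big(\frac2k+\sqrt{e_i}\Big)\Big].$$

**Step 4: Aggregation.** All these expectations can be taken under the law of the real transcript. Replacing $1/k$ by $\ell$ in the first sum costs at most $2k|\vartheta_i|/T$. Restoring the ignored rounds only increases that sum. Replacing $\vartheta_i$ by $\vartheta_i+\xi_i$ in it costs at most $2|\xi_i|$. Finally, (8) and Cauchy–Schwarz give
$$\frac1d\sum_i|\vartheta_i|\sqrt{e_i}\le\frac{\|\vartheta\|}{\sqrt d}\;k\sqrt{\frac{\|\Lambda\|}d}.$$
Averaging over $i$ proves the lemma. ∎

**Proof of Theorem 2.** Let $\vartheta$ be the unperturbed vector and $\xi\sim\mathcal N(0,d^{-1/3}I)$ the perturbation. Since $\xi$ is independent of $(D_0,\vartheta)$, we may apply Lemma 5 conditionally on that pair. The construction makes $p_i$ a measurable function of $(D_0,\vartheta_{-i})$.

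Given the other coordinate pairs, the offline model has one unknown, $\zeta_i$, whose $N$ coefficients are $\pm T^{-1/2}$. Its least-squares estimate $z\sim\mathcal N(\zeta_i,T/N)$ is sufficient. So a scalar controller that receives $z$ can draw the other pairs from $G$, generate $D_0$ from its conditional law, and run $p_i$. If $N=0$, it only draws the other pairs. Consequently
$$\mathbb E\,r(p_i;\vartheta_i)\ge\rho_{N/T}(G).$$

Take $k=\lceil d^{1/6}\rceil$. We have $\mathbb E\|\xi\|_1/d\le d^{-1/6}$ and $\mathbb E\|\vartheta\|/\sqrt d\le s$. Since $T\ge d$, the last bracket in Lemma 5 is at most $8d^{-1/6}$. ∎

# E PROOF OF THEOREM 3

**Upper bounds.** Choose $\varepsilon_l\downarrow0$ and finite $n_l\uparrow n$ with $n_l<n$. If $n=0$, take $n_l=0$. Let $\pi^\circ$ be Algorithm 1 with parameters $(n_l,\varepsilon_l)$, where $l\to\infty$ so slowly that eventually
$$K(n_l,\varepsilon_l)\le\min\{d,(T/d)^{1/4}\},\qquad\lambda_{\min}(V_0)\ge n_lT/d .$$
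The last term of Theorem 1 then vanishes. Indeed, $\|\theta_*\|/\sqrt T$ is $O(d/T)$ in (a) and at most $S/\sqrt T$ in (b).

Fix a member $n'$ of the sequence $(n_l)$. By Theorem 1 and Lemma 4, the limit superior is at most $\rho_{n'}(G)$ in (a). In (b) with $v<\infty$, the worst-case limit superior is at most $\Psi(n',v)$. Let $n'\to n$ and use Lemma 4 again. If $v=\infty$, use $\rho_0(G_I)\le\kappa=\Psi(n,\infty)$.

**Lower bound in (a).** Use the prior of Theorem 2. The normalized regret is at most $2\|\vartheta+\xi\|/\sqrt d$, which has bounded second moment. Any set of instances with vanishing prior probability therefore contributes $o(1)$ to $\mathbb E\bar R$.

By the law of large numbers, $\mathsf W_2(G_I,G)\to0$ in probability. Hence there are instances with $\mathsf W_2(G_I,G)\to0$ and $\bar R\ge\rho_{N/T}(G)-o(1)$. Lemma 4(a) gives $\liminf\bar R\ge\rho_n(G)$. By monotonicity, this also holds for $n=\infty$.

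**Lower bound in (b) when $v>0$.** If $v(G)<v$, the instances just found eventually satisfy the bias constraint. Their norms are $O(d/\sqrt T)=o(1)$, so they satisfy the norm constraints too. By (5), the supremum of $\rho_n(G)$ over such $G$ is $\Psi(n,v)$.

**Lower bound in (b) when $v=0$.** Since $\Psi(\infty,0)=0$, assume $n<\infty$. Take $G$ with $\zeta=\vartheta$, draw $\vartheta$ and $\xi$ as before, and use $\vartheta+\xi$ as both parameters. The bias is then exactly zero.

Fix $\delta\in(0,1)$, and split each offline noise variable into independent parts of variances $1-\delta$ and $\delta$. This writes the offline rewards as $y=y'+y''$. Here $y'$ consists of the signal from $\vartheta$ and the first noise part, and $y''$ consists of the signal from $\xi$ and the second.

Given $(\vartheta,y',y'')$, the vector $\xi$ is Gaussian. Its mean depends only on $y''$, and its precision is
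$$\Lambda=d^{1/3}I+\frac d{\delta T}V_0 .$$
Isotropy gives $\|V_0\|\le N-(d-1)\lambda_{\min}(V_0)=o(T)$, so $\|\Lambda\|=o(d)$.

Apply Lemma 5 conditionally, with $k$ fixed. A scalar controller can generate $y''$ by itself. As in Appendix D, it can generate $y'$ from an observation of precision $N/((1-\delta)T)$. Therefore
$$\liminf\mathbb E\bar R\ge\rho_{n/(1-\delta)}(G)-2s/k .$$
The norm constraints fail with vanishing probability, which costs $o(1)$ as above. Let $k\to\infty$ and $\delta\to0$, and take the supremum over $G$. ∎

# F PROOF OF THEOREM 4

Given an online policy, its *symmetrization* draws a fair sign $\varsigma$, runs the policy on $\varsigma X$, and multiplies the controls by $\varsigma$. Its risk at $\vartheta$ is the average of the original risks at $\pm\vartheta$. Applying the definition of $\kappa$ to the symmetrized prior shows that every $G\in\mathcal P$ has symmetrized policies with Bayes risk at most $\kappa+\eta$, for each $\eta>0$.

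At $\vartheta=0$, each control of a symmetrized policy has mean zero. By Pinsker's inequality, $|\mathbb E_\vartheta u_j|\le|\vartheta|\sqrt\delta$ for stages within $[0,\delta]$. So if $\delta$ is a stage boundary,
$$\text{the expected loss during }[0,\delta]\text{ is at least }\ \delta|\vartheta|-\delta^{3/2}\vartheta^2.\tag{9}$$

**Step 1: Tails of nearly least favorable priors.** Put $t=\Pr_G(|\vartheta|>B)$ and $M_G(B)=1+\mathbb E_G[\vartheta^2\mathbf 1\{|\vartheta|\le B\}]$. Choose a symmetrized $p$ with Bayes risk at most $\kappa+\eta$ under $G$ conditioned on $|\vartheta|\le B$. If $t=1$, any symmetrized $p$ will do.

The policy $p^B$ loses at most $\bar\alpha|\vartheta|$ while screening. By (9) and Lemma 3(b),
$$r(p^B;\vartheta)\le r(p;\vartheta)+\bar\alpha^{3/2}\vartheta^2+C\alpha^2 .$$
Use this for $|\vartheta|\le B$ and (3) for $|\vartheta|>B$. Letting $h\to0$ and $\eta\to0$ gives
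$$\rho_0(G)\le(1-t)\kappa+CtB^{-1/3}+CB^{-21/10}M_G(B).$$
Since $\kappa>1/2$, for all $B$ above an absolute constant,
$$t\le4\big(\kappa-\rho_0(G)\big)+CB^{-21/10}M_G(B).$$

Suppose $\rho_0(G_l)\to\kappa$, and let $M(B)=\limsup_lM_{G_l}(B)\le1+B^2$. Because $M_G(2B)\le M_G(B)+4B^2t$,
$$M(2B)\le\big(1+CB^{-1/10}\big)M(B).$$
The product of these factors over dyadic $B$ converges. Hence $\sup_BM(B)<\infty$.

**Step 2: Attainment.** Suppose $n$ and $v$ are finite and $\Psi(n,v)=\kappa$. Choose $G_l$ with $v(G_l)\le v$ and $\rho_n(G_l)\to\kappa$. Then also $\rho_0(G_l)\to\kappa$.

Replace $G_l$ by $G_l^{B_l}$, with $B_l\to\infty$ slowly. By (4), both defining properties persist. By Step 1, the second moments of $\vartheta$, and hence of $\zeta$, are now bounded.

Pass to a weak limit $G$ along a subsequence. Fatou's lemma gives $G\in\mathcal P$ and $v(G)\le v$. Each risk function is continuous by (2) and at most $2|\vartheta|$. Uniform integrability thus gives, for every $p$,
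$$\mathbb E_G\,r_n(p;\cdot)=\lim_l\mathbb E_{G_l}r_n(p;\cdot)\ge\kappa .$$
Hence $\rho_n(G)=\kappa$.

The case $n=v=0$ shows that $\kappa$ is attained, so the infimum defining $v_c$ is finite. The same weak-limit argument, with $\zeta=0$, shows that it is a minimum. The control $u=0$ has risk $|\vartheta|$, so $v_c\ge\kappa$.

**Step 3: No gain when $v\ge v_c$.** Take a law attaining $v_c$ and set $\zeta=0$. Its bias is $v_c$, and $z$ is independent of $\vartheta$. Thus $\rho_n(G)=\rho_0(G)=\kappa$ for every $n$.

**Step 4: Strict gain when $v<v_c$.** By monotonicity we may assume $0<n<\infty$. Suppose $\Psi(n,v)=\kappa$, and take $G$ from Step 2. Then $\rho_0(G)=\kappa$, so
$$\mathbb E\vartheta^2\ge v_c^2>v^2\ge\mathbb E(\vartheta-\zeta)^2.$$
It follows that $\mathbb E[\vartheta z]=\mathbb E[\vartheta\zeta]>0$. Truncating and rescaling $z$ gives a function $f$ with $|f|\le1$ and $\gamma:=\mathbb E[\vartheta f(z)]>0$.

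Fix small positive rationals $\beta,\delta$, and put $\delta'=\delta/(1-\beta^2)$. Take a symmetrized online policy $p$ with Bayes risk at most $\kappa+\eta$. Subdivide its stages so that $\delta$ and $\delta'$ are stage boundaries.

A new policy plays $u=\beta f(z)$ until time $\delta'$, when its clock is at least $\delta$. It then plays the controls that $p$ uses after time $\delta$, until time runs out. By (9), its Bayes risk is at most
$$\kappa+\eta-\delta\,\mathbb E|\vartheta|+\delta^{3/2}\mathbb E\vartheta^2+\delta'\big(\mathbb E|\vartheta|-\beta\gamma\big)
=\kappa+\eta+\delta\Big[\frac{\beta^2\,\mathbb E|\vartheta|-\beta\gamma}{1-\beta^2}+\sqrt\delta\;\mathbb E\vartheta^2\Big].$$
Choose $\beta$ and then $\delta$ so small that the bracket is negative. Then choose $\eta$ so small that the total is below $\kappa$. This contradicts $\rho_n(G)=\kappa$. ∎
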